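# Bures-Wasserstein SGD Can Overfit: A Sharp Limit on Turning Optimisation Guarantees into Generalisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddouche and Guedj used Wasserstein PAC-Bayes bounds to show that the *Bures-Wasserstein SGD* generalises when its step size $\eta$ is of order $1/d$ in dimension $d$. We determine how far this restriction can be lifted. For bounded Lipschitz losses, $m$ data points and a target of condition number 2, the worst-case generalisation gap of the algorithm is of order $\min(1,\eta\sqrt{d/m})$ once $\eta^2d$ exceeds a logarithm. The Gibbs posterior and its best Gaussian approximation have expected gap $\mathcal O(1/m)$ on the same problems, so the overfitting is created by the optimiser. Our example uses the noise of the covariance update as a memory of about $\eta^2d$ bits. It extends to convex, smooth, Lipschitz losses, and shows that the algorithm itself attains the dimension-dependent bounds of Haddouche and Guedj up to logarithms.

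**Keywords:** PAC-Bayes, Bures-Wasserstein SGD, Lower bounds, Algorithmic stability

## 1. Introduction and state-of-the-art results

*On Wasserstein PAC-Bayes learning.* Wasserstein PAC-Bayes (WPB) bounds control the generalisation gap of a posterior by its transport distance to a prior (Amit et al., 2022; Viallard et al., 2023, 2024; Beck et al., 2026). Haddouche and Guedj (2023) observed that such bounds can absorb the convergence guarantee of an optimiser. Their application is the Bures-Wasserstein SGD (BW-SGD) of Lambert et al. (2022), which fits a Gaussian to the Gibbs posterior.

*The role of the step size.* BW-SGD tolerates a step size independent of the dimension, but the generalisation theorem of Haddouche and Guedj takes $\eta$ of order $1/d$. They suggest that generalisation itself may call for a small step, and ask whether the covering numbers that bring $d$ into their bounds are essential. Later work sharpened the optimisation guarantees for this algorithm and its variants (Diao et al., 2023; Kim et al., 2026; Bonnerjee and Ramdas, 2026). We know of no earlier example in which it overfits.

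*Overfitting by gradient methods.* Lower bounds for gradient descent on convex losses (Amir et al., 2021; Schliserman et al., 2024; Burla and Livni, 2026) build on Shalev-Shwartz et al. (2010) and Feldman (2016), and lie outside the smooth, well-conditioned regime. From this line of work we borrow nearly orthogonal codewords and the idea of storing the sample in the iterate. Making a gradient method execute a program is an idea of Abbe and Sandon (2020). Our program runs a classical attack from adaptive data analysis, which records the signs of empirical correlations (Dwork et al., 2015; Blum and Hardt, 2015). What is new is that an optimiser for a smooth, strongly convex objective can carry out this attack, and that its capacity to do so can be determined sharply.

*Outline.* Sections 1.1 to 1.3 give the setting and the results. Section 2 constructs the example, Section 3 makes it convex and compares it with WPB bounds, and Section 4 proves the matching upper bound. Appendix A lists the standard tools and Appendix B contains three deferred proofs.

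### 1.1 Framework

*Learning theory framework.* Predictors lie in $\mathbb R^d$, the loss is $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$, and $S=(z_i)_{i\le m}$ is i.i.d. with law $\mu$. We write $R$ and $R_S$ for the population and empirical risks, $\Delta_S=R-R_S$, and $\Delta_S(Q)=\mathbb E_{h\sim Q}\Delta_S(h)$. The letters $c,C$ denote positive universal constants whose values may change.

*Definitions.* Except in Section 3, the prior is $P=\mathcal N(0,I)$ and the potential is $V_S(h)=R_S(h)+\|h\|^2/2$. The Gibbs posterior is $Q^*\propto e^{-V_S}$, and $\hat Q$ minimises $\operatorname{KL}(Q,Q^*)$ over Gaussians. We assume:

**(H)** Each $\ell(\cdot,z)$ is $\mathcal C^2$, with $\|\nabla^2\ell(\cdot,z)\|_{op}\le1/3$.

Hence $\frac23I\preceq\nabla^2V_S\preceq\frac43I$. BW-SGD starts from $\hat Q_0=\mathcal N(0,I)$ and updates $\hat Q_t=\mathcal N(b_t,\Sigma_t)$ by
$$
\begin{aligned}
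X_t&=b_t+\Sigma_t^{1/2}\xi_t, & b_{t+1}&=\mathcal P_M\big(b_t-\eta\nabla V_S(X_t)\big),\\
\Lambda_t&=I-\eta\big(\nabla^2V_S(X_t)-\Sigma_t^{-1}\big), & \Sigma_{t+1}&=\Lambda_t\Sigma_t\Lambda_t .
\end{aligned}\tag{1}
$$
The $\xi_t$ are independent standard Gaussians, and $\mathcal P_M$ projects onto the centred ball of radius $M\in(0,\infty]$. Throughout,
$$k=\eta^2d,\qquad \rho=(1-\eta)^2,\qquad\gamma=1-\rho\in[\eta,2\eta].$$

**Lemma 1.** *Let $\eta\le1/100$ and run (1) with any symmetric Hessians $I+E_t$ such that $\|E_t\|_{op}\le1/3$. Then $\frac34I\preceq\Sigma_t\preceq\frac32I$, and $D_t=\Sigma_t-I$ satisfies*
$$D_{t+1}=\rho D_t-2\eta E_t-\eta(1-\eta)(E_tD_t+D_tE_t)+\eta^2\big(E_t^2+E_tD_tE_t-D_t\Sigma_t^{-1}\big).\tag{2}$$
*Two such runs satisfy $\|\Sigma_t-\Sigma_t'\|_F\le4\max_{s<t}\|E_s-E_s'\|_F$.*

The proof is in Appendix B.1. The original algorithm also clips the eigenvalues of $\Sigma_t$ at the inverse of the strong convexity constant, here $3/2$. By Lemma 1 this step is never active. Dilating space by $\sqrt{4/3}$ gives the normalisation $\frac12I\preceq\nabla^2V_S\preceq I$ of Haddouche and Guedj, with step size $4\eta/3$.

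### 1.2 Optimisation and stability: limits and caveats

*What optimisation gives.* For $\eta$ below a universal constant, and $M$ at least the norm of the mean of $\hat Q$, the guarantee of Lambert et al. (2022) reads
$$\mathbb E\,W_2^2(\hat Q_N,\hat Q)\le e^{-c\eta N}W_2^2(\hat Q_0,\hat Q)+C\eta d.$$
The choice $\eta\asymp1/d$ keeps the last term bounded. The inequality does not say whether this residual error is correlated with the sample.

*What stability suggests.* On smooth, strongly convex, Lipschitz problems, Euclidean SGD has expected gap $\mathcal O(1/m)$, whatever the dimension, the training time and the admissible step size (Hardt et al., 2016). Related arguments cover contracting Riemannian optimisers (Kozachkov et al., 2022) and variational inference (Wei and Khardon, 2025). One could therefore expect the restriction on $\eta$ to be an artefact of the proof. However, (1) evaluates a Hessian at a random point, and smoothness does not prevent that Hessian from varying quickly.

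### 1.3 Summary of our contributions

*The worst-case rate.* Let $\mathcal G$ be the supremum of $\mathbb E|\Delta_S(\hat Q_N)|$ over all $N$, all data distributions, and all 1-Lipschitz losses in $[0,1]$ satisfying (H). Theorems 2 and 9 give, for $\eta$ below a universal constant,
$$\boxed{\ \mathcal G\asymp\min\Big(1,\ \eta\sqrt{d/m}\Big)\quad\text{whenever }\eta^2d\ge C_0\log(md).\ }$$
The upper bound $\mathcal G\le C\sqrt{(1+\eta^2d)/m}$ needs no such condition, and the loss $\ell(h,z)=z\in\{0,1\}$ gives $\mathcal G\ge c/\sqrt m$. Thus the step size can be raised from $1/d$ to $1/\sqrt d$ with a dimension-free rate, and no further up to a logarithm. In high dimension, a constant gap appears at $\eta\asymp\sqrt{m/d}$.

*Convexity does not remove the phenomenon.* Take a constant step size and $\log m\lesssim d\le m$. Theorem 8 gives a convex, smooth, $\mathcal O(\sqrt d)$-Lipschitz loss on which $Q^*$ and $\hat Q$ have expected gap $\mathcal O(d/m)$, while BW-SGD has expected gap at least $cd^{3/2}/\sqrt m$. This matches the WPB bound for unbounded losses.

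*Discussion about the assumptions.* The example depends on $d,m,\eta,M$. It is $\mathcal C^\infty$, but its third derivatives are large, which the assumptions of Lambert et al. and of Haddouche and Guedj allow. It does not contradict the latter's theorem on BW-SGD, whose step size has $\eta^2d\le1$.

## 2. A lower bound for the Bures-Wasserstein SGD

**Theorem 2.** *There are universal constants $\eta_0,c,C,C_0>0$ with the following property. Let $d\ge3$, $m\ge1$, $M\in(0,\infty]$ and $\eta\le\eta_0$, with $k=\eta^2d\ge C_0\log(md)$. Let $1\le B\le ck$. Then there are a finite set $\mathcal Z$, a distribution $\mu$, and a $\mathcal C^\infty$ loss with values in $[0,B]$ that satisfies (H) and is $(CB/\sqrt k)$-Lipschitz, such that*
$$\mathbb E\,\Delta_S(\hat Q_N)\ge cB\min\big(1,\sqrt{k/m}\big)\qquad\text{for all }\ \frac{Cm^2\log(2m)}{\eta}\le N\le e^{ck}.\tag{3}$$

The constant $C_0$ is chosen last. In particular the range of $N$ is nonempty, and $B=1$ is allowed and gives a 1-Lipschitz loss.

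The mechanism is the term $\eta^2E_t^2$ in (2). Centred Hessian noise of amplitude $a_j$ on coordinate $j$ raises the variance of that coordinate by an amount of order $\eta a_j^2$. A draw $X_t$ therefore carries about $\eta^2$ bits per coordinate about past amplitudes. The loss reads these bits and chooses the next amplitudes, which closes a feedback loop. We use the loop to amplify fluctuations of size $m^{-1/2}$ in the sample and to store their signs.

**Proof of Theorem 2.**

*Step 1: a loss can prescribe the Hessian noise.* Let $\mathcal Z$ be finite. Let $a:\mathbb R^d\times\mathcal Z\to[-\frac14,\frac14]^d$ be measurable and vanish for $\|x\|>2\sqrt d$, and put $\bar a=\frac1m\sum_ia(\cdot,z_i)$. Let $V^0$ be a $\mathcal C^2$ potential with $\|\nabla^2V^0-I\|_{op}$ at most $1/24$ on $\{\|x\|\le3\sqrt d\}$ and at most $1/3$ elsewhere.

The *ideal chain* is (1) with gradient $\nabla V^0(X_t)$ and Hessian
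$$\nabla^2V^0(X_t)+\operatorname{diag}\big(\bar a_j(X_t)\cos U_{t,j}\big),$$
where the $U_{t,j}$ are fresh independent uniform angles.

**Lemma 3.** *There are $\mathcal C^\infty$ functions $f_n(\cdot,z)$, supported in $\{\|x\|\le3\sqrt d\}$, such that $f_n$ and $\nabla f_n$ tend to $0$ uniformly, $\sup\|\nabla^2f_n\|_{op}\le\frac14+o(1)$, and the following holds. For every $S$, $V^0$ and $N$, the law of $(b_N,\Sigma_N)$ under the potential $V^0+\frac1m\sum_if_n(\cdot,z_i)$ converges weakly to its law under the ideal chain.*

The proof is in Appendix B.2. The lemma asks for no regularity of $a$.

*Step 2: past amplitudes can be read from one draw.*

**Lemma 4.** *Let $\varepsilon>0$ be below a universal constant and $\eta\le\varepsilon^2$. Let $\mathcal C\subset\{\pm1\}^d$ be nonempty, with $|\sum_j\phi_j|\le\varepsilon d$ for all $\phi\in\mathcal C$. Run (1) with gradient $X_t+g_t$ and Hessian $I+\operatorname{diag}(a_{t,j}\cos U_{t,j})+G_t$. Here $a_t$, $g_t$ and the symmetric matrix $G_t$ are arbitrary functions of the past and of $\xi_t$, subject to*
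$$|a_{t,j}|\le\tfrac14,\qquad\|G_t\|_{op}\le\tfrac1{24},\qquad\|g_t\|,\ \|G_t\|_F\le\varepsilon\sqrt k.\tag{4}$$
*Let $T\ge1$. With probability at least $1-C|\mathcal C|T^2e^{-c\varepsilon^2k}$, for all $t\le T$ and $\phi\in\mathcal C$, we have $\|X_t\|\le2\sqrt d$ and*
$$\Big|\sum_j\phi_j(X_{t,j}^2-1)-\frac{\eta^2}2\sum_{s<t}\rho^{t-1-s}\sum_j\phi_ja_{s,j}^2\Big|\le C\varepsilon\eta d.\tag{5}$$

The proof is in Appendix B.3. From now on $\varepsilon$ is a universal constant, fixed in Step 5.

*Step 3: the program.* Let $p$ be the largest odd integer at most $\min(m,c_1k)$, and let $J=\lceil C_1\log(2m)\rceil$. The constants $c_1,C_1$ are fixed in Step 7. Take $\mu$ uniform on $\mathcal Z=\{\pm1\}^p$. Write $z^{(l)}$ for the coordinates of $z$, and $\tau_l=\frac1m\sum_iz_i^{(l)}$.

For $l=1,\dots,p$ in turn, the program performs $2m-1$ *rounds*. Each round yields an *answer* in $\{\pm1\}$, and the program stores their majority $s_l$. Each round has its own parameters
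$$\sigma\in\{\pm1\},\qquad\upsilon\in[-1,1],\qquad\theta_1,\dots,\theta_J\in[-\tfrac15,\tfrac15].$$
We draw them all independently and uniformly, and call the collection the *table*. It will be fixed at the end.

An instruction turns a real number $y_*$ and a datum $z$ into a *drive* $u\in[-1,1]$:

- Query: $u=(\sigma z^{(l)}+2\upsilon)/3$.
- Hold: $u=\max(-1,\min(1,y_*))$.
- Latch$(\theta)$: $u=\operatorname{sign}(y_*-\theta)$, with $\operatorname{sign}0=1$.

A round occupies $3J+6$ consecutive *levels*, whose instructions are
$$\text{Hold},\quad\text{Query four times},\quad\big[\text{Hold},\ \text{Latch}(\theta_i),\ \text{Latch}(\theta_i)\big]_{i=1,\dots,J},\quad\text{Hold}.$$
A *node* is a level together with a record. The record contains the majorities already computed and the sum of the answers so far for the current $l$. Level $0$ has a single node, the root. The nodes of the final level $L=p(2m-1)(3J+6)$ are the vectors $s\in\{\pm1\}^p$, and their instruction is Hold. The set $\mathcal V$ of nodes has size at most $4m(L+1)2^p$.

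Each node $v$ has successors $v^+$ and $v^-$. If $v$ is on the last level of a round, $v^\pm$ is the node on the next level whose record incorporates the answer $\pm\sigma$. A final node is its own successor. For every other node, both successors advance one level and keep the record.

Assign a codeword $\phi_v\in\{\pm1\}^d$ to each $v\in\mathcal V\cup\{*\}$, where $*$ is an extra symbol. We require that the entries of any coordinatewise product of one, two or three distinct codewords sum to at most $\varepsilon d$ in absolute value. By Hoeffding's inequality, random codewords achieve this when $\log|\mathcal V|\le c\varepsilon^2d$. Define the *readings*
$$y_v(x)=\frac{128\gamma}{\eta^2d}\sum_j\phi_{v,j}(x_j^2-1).$$

The readings determine a *target* node $w$ as follows. Select the node $v$ of highest level with $y_v\ge0.1$, breaking ties in a fixed order, or the root if there is none. Set
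$$w=v\ \text{ if }y_v<0.8,\qquad w=v^{\operatorname{sign}y_*}\ \text{ otherwise.}$$
Let $u$ be the drive given by the instruction of $w$, and define
$$a_j(x,z)=\tfrac18\big(1+\tfrac12\phi_{w,j}+\tfrac12u\,\phi_{*,j}\big)\tag{6}$$
for $\|x\|\le2\sqrt d$, with $a=0$ elsewhere. Since (6) is affine in $u$, the average $\bar a$ has the same form, with the drive averaged over the sample.

*Step 4: the part of the loss that detects the result.* On $\{\|x\|\le3\sqrt d\}$,
$$\|\nabla y_v\|\le C/\sqrt k,\qquad\|\nabla^2y_v\|_{op}\le C/k,\qquad\|\nabla^2y_v\|_F\le C/\sqrt k.$$
Let $\mathcal A$ be the set of $x$ with $\|x\|\le2\sqrt d$ at which at most one final node has $y_s(x)>1/4$. Choose $\varrho=c\sqrt k$ so small that, within distance $2\varrho$ of $\mathcal A$, we have $\|x\|\le3\sqrt d$ and at most one final node has $y_s(x)\ge0.4$.

Let $\psi$ be the cutoff of Fact A.1 for $(\mathcal A,\varrho)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ below $1/2$ and to $1$ above $3/4$. Put
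$$\Gamma(x,z)=\psi(x)\sum_{s\in\{\pm1\}^p}\chi(y_s(x))\,\mathbf 1\{\langle s,z\rangle<0\},\qquad\ell^0=\frac B4+\frac B2\Gamma.$$
Near any point of the support of $\psi$, at most one summand is nonzero. Hence $0\le\Gamma\le1$, $\|\nabla\Gamma\|\le C/\sqrt k$ and $\|\nabla^2\Gamma\|_{op}\le C/k$. As $\psi=1$ near $\mathcal A$, we also have $\|\nabla^2\Gamma\|_F\le C/\sqrt k$ on $\mathcal A$.

For $B\le ck$ with $c$ small, it follows that $\|\nabla^2\ell^0\|_{op}\le1/24$ everywhere, and that $\nabla\ell^0$ and $\nabla^2\ell^0$ obey the bounds on $g_t$ and $G_t$ in (4) on $\mathcal A$. We study the ideal chain with amplitudes (6) and
$$V^0=\tfrac12\|\cdot\|^2+\tfrac1m\sum_i\ell^0(\cdot,z_i).$$

*Step 5: the chain follows the program.* Let $w_t$ be the target and $u_t$ the averaged drive at time $t$. Define *charges* by $q_0=0$ and
$$q_{t+1}(v)=\rho q_t(v)+\gamma\mathbf 1\{w_t=v\}\quad(v\in\mathcal V),\qquad q_{t+1}(*)=\rho q_t(*)+\gamma u_t.$$
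To avoid conditioning on success, we introduce a *guarded run*. It uses the same randomness as the ideal chain, with two modifications.

- **(G1)** If $\|X_t\|>2\sqrt d$, or if $|y_v(X_t)-q_t(v)|>10^{-3}$ for some $v\in\mathcal V\cup\{*\}$, then this step computes (6) from the charges instead of the readings, and uses $\frac12\|\cdot\|^2$ instead of $V^0$.
- **(G2)** Once the target rule has chosen a successor for a node, it keeps that choice.

The two runs agree until one of these rules changes something. We now analyse the guarded run, in which the readings used are always within $10^{-3}$ of the charges.

Let $t_r$ be the first time the target is on level $r$, and $v_r$ that target. *Epoch $r$* is the interval $[t_r,t_{r+1})$.

**Lemma 5.** *For $r<L$, every target in epoch $r$ is $v_{r-1}$ or $v_r$ (only $v_0$ if $r=0$), and*
$$t_{r+1}-t_r\le6/\gamma,\qquad\rho^{\,t_{r+1}-t_r}\le1/4.$$
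*The only final node ever targeted is $v_L$, and $q_t(v_L)\ge0.86$ for all $t\ge t_L+6/\gamma$.*

*Proof of Lemma 5.* In epoch $0$ the root is targeted until its reading reaches $0.8$, which takes at most $\lceil2/\gamma\rceil$ steps.

Let $r\ge1$ and argue by induction. At time $t_r$ the charge of $v_{r-1}$ is at least $0.79$, and all other nodes of level at least $r-1$ have charge zero. While the targets stay in $\{v_{r-1},v_r\}$,
$$q_t(v_{r-1})+q_t(v_r)\ge1-0.21\rho^{\,t-t_r}.$$
So one of these two nodes is selected. By (G2), the target is one of them or a successor of $v_r$, and the latter ends the epoch when $r<L$.

After $\lceil2/\gamma\rceil$ steps the sum above is at least $0.97$. From then on, either $v_r$ reads at least $0.1$ or $v_{r-1}$ reads at least $0.8$. In both cases $v_{r-1}$ is not the target. After $\lceil2/\gamma\rceil$ further steps, either the epoch has ended or $q_t(v_r)\ge1-e^{-2}>0.86$. This ends the epoch if $r<L$, and persists forever if $r=L$.

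Finally, an epoch can end only when $0.79\le q_t(v_r)\le1-\rho^{\,t-t_r}$. ∎

At most one final node has nonzero charge, so $X_t\in\mathcal A$ whenever (G1) is not used. The guarded run therefore always satisfies (4), and Lemma 4 applies to it. Squaring (6) gives
$$64a_{t,j}^2=\tfrac14(5+u_t^2)+\phi_{w_t,j}+u_t\phi_{*,j}+\tfrac12u_t\phi_{w_t,j}\phi_{*,j}.$$
Substituting in (5) and using the property of the codewords yields $|y_v(X_t)-q_t(v)|\le C\varepsilon$ for all $v\in\mathcal V\cup\{*\}$. Fix $\varepsilon$ so that this is at most $10^{-3}$, and take $\eta_0\le\varepsilon^2$. Then, for every sample and table,
$$\mathbb P\big(\text{(G1) is used by time }T\big)\le C|\mathcal V|T^2e^{-ck}.\tag{7}$$

*Step 6: each round returns a bit with a known bias.* Reading errors can be much larger than $\tau_l$. The dither $\upsilon$ and the sign $\sigma$ remove their effect on the answer, in the spirit of dithered quantisation (Schuchman, 1964). The random thresholds ensure that $q_t(*)$ has a clear sign when the program branches.

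**Lemma 6.** *Given $S$, and with the table random, the answers of the guarded run are independent. Those for coordinate $l$ have mean $\tau_l/2$. The probability that (G2) ever changes a target is at most $2m^2\,20^{-J}$.*

*Proof of Lemma 6.* Fix a round. Write $q=q_t(*)$, and let $x=(\sigma\tau_l+2\upsilon)/3$ be the averaged Query drive. By Lemma 5, each epoch uses the instructions of two consecutive levels. A Hold step moves $q$ by at most $10^{-3}\gamma$, so the Hold steps of one epoch move it by at most $0.006$ in total.

The three (Query, Query) epochs bring $|q-x|$ to at most $2/4^3$. After the next epoch, $|q-x|\le0.04$.

The three epochs (Hold, Latch), (Latch, Latch), (Latch, Hold) that use $\theta_i$ form *stage $i$*. Call the stage *successful* if $|q-\theta_i|\ge0.01$ at its start. Suppose for instance that $q\ge\theta_i+0.01$. During the first epoch $q$ stays at or above $\theta_i+0.004$, so every Latch drive is $+1$. After the second epoch, $1-q\le1.2/4$. After the third, $q\ge0.69$. The other sign is symmetric. Thus, after a successful stage, all later stages succeed with the same sign.

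The value of $q$ at the start of stage $i$ does not depend on $\theta_i$. So each stage fails with conditional probability at most $1/20$. If some stage succeeds, the reading of $*$ keeps its sign throughout the (Hold, Hold) epoch that follows stage $J$. This is the only epoch in which the round's branching is consulted. A union bound over the rounds proves the last claim.

Now condition on $S$, on all $\xi_t$ and $U_t$, on all thresholds, and on the parameters of earlier rounds. This determines the earlier answers. Until the branching, the run depends on $(\sigma,\upsilon)$ only through $x$. The sign read at the branching is therefore $F(x)$ for some measurable $F:[-1,1]\to\{\pm1\}$, and the answer is $\sigma F(x)$.

If $|x|\ge1/3$, the first stage succeeds and $F(x)=\operatorname{sign}x$. Given $\sigma$, the variable $x$ is uniform on an interval of length $4/3$ centred at $\sigma\tau_l/3$. The common part of the two intervals cancels, and
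$$\mathbb E[\sigma F(x)]=\frac38\Big(\int_{(2-\tau_l)/3}^{(2+\tau_l)/3}F-\int_{(-2-\tau_l)/3}^{(-2+\tau_l)/3}F\Big)=\frac{\tau_l}2.$$
This conditional mean depends only on $S$, which gives independence. ∎

*Step 7: the gap.* Let $s=v_L$ be the output of the guarded run. By Lemma 6, the signs $s_lz_1^{(l)}$, $l\le p$, are i.i.d. By exchangeability of the sample and Fact A.2, their mean is
$$\mathbb E[s_l\tau_l]\ge c\,\mathbb E\big[|\tau_l|\min(1,|\tau_l|\sqrt m)\big]\ge c/\sqrt m.$$
The last step uses the Paley–Zygmund bound $\mathbb P(|\tau_l|\ge\frac1{2\sqrt m})\ge\frac3{16}$. A second use of Fact A.2 gives a universal $c_2>0$ such that
$$\mathbb E\,\Xi\ge c_2\sqrt{p/m},\qquad\text{where }\ \Xi=\frac1m\sum_i\operatorname{sign}\langle s,z_i\rangle.$$

Let $T=\lfloor e^{c_1k}\rfloor$, and let $\mathcal F$ be the event that (G1) is used or (G2) changes a target by time $T$. Choose $C_1$ large, then $c_1$ small, then $C_0$ large. The codewords then exist, and (7) and Lemma 6 give $\mathbb P(\mathcal F)\le c_2/(8\sqrt m)$.

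Let $6(L+1)/\gamma\le N\le T$. Outside $\mathcal F$ the ideal chain equals the guarded run, and Lemma 5 gives $\Gamma(X_N,z)=\mathbf 1\{\langle s,z\rangle<0\}$. This indicator has population mean $1/2$, because $p$ is odd. The gap of $\ell^0$ at $X_N$ is therefore $\Delta_S^0(X_N)=B\Xi/4$. So for every table, the ideal chain satisfies
$$\mathbb E[\Delta^0_S(\hat Q_N)\mid\text{table}]\ge\tfrac B4\,\mathbb E[\Xi\mid\text{table}]-B\,\mathbb P(\mathcal F\mid\text{table}).\tag{8}$$
The right-hand side does not depend on $N$, and its average is at least $\frac18c_2B\sqrt{p/m}$. Fix a table for which it is at least this large.

Finally take $\ell=\ell^0+f_n$, with $f_n$ from Lemma 3. For large $n$ this loss has the stated range, Lipschitz constant and Hessian bound. The map $(b,\Sigma)\mapsto\Delta_S^0(\mathcal N(b,\Sigma))$ is bounded and continuous, $f_n\to0$ uniformly, and there are finitely many pairs $(S,N)$. Hence a single large $n$ gives (3) for all $N$ in the range. ∎

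## 3. Convex losses and tightness of Wasserstein PAC-Bayes bounds

We first check that the measures which BW-SGD approximates do generalise. This is the stability argument of Bousquet and Elisseeff (2002), carried out in Wasserstein space.

**Proposition 7.** *Assume $\frac23I\preceq\nabla^2V_S\preceq\frac43I$ for all $S$, and that $\ell(\cdot,z)$ is $K$-Lipschitz up to an additive function independent of $z$. Then $|\mathbb E\Delta_S(Q^*)|$ and $|\mathbb E\Delta_S(\hat Q)|$ are at most $3K^2/m$.*

*Proof.* The functional $Q\mapsto\mathbb E_QV_S+\int Q\log Q$ is $\frac23$-convex along $W_2$ geodesics, and the Gaussians form a geodesically convex set (see Lambert et al., 2022). Let $Q_S$ be its minimiser over all measures, or over Gaussians. If $S$ and $S'$ differ in one point, adding the two quadratic growth inequalities gives
$$\tfrac23W_2^2(Q_S,Q_{S'})\le\tfrac{2K}mW_1(Q_S,Q_{S'}).$$
Hence $W_1(Q_S,Q_{S'})\le3K/m$. Exchanging a sample point with an independent copy concludes. ∎

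**Theorem 8.** *Let $d,m,\eta,M$ be as in Theorem 2, and replace the prior by $\mathcal N(0,\frac32I)$, so that $V_S=R_S+\|\cdot\|^2/3$. There are a distribution $\mu$ and a convex, 1-smooth, $C\sqrt d$-Lipschitz loss, with $0\le\ell(0,z)\le k$ and $\frac23I\preceq\nabla^2V_S\preceq\frac43I$, such that for all $N$ as in (3),*
$$\mathbb E\Delta_S(\hat Q_N)\ge ck\min\big(1,\sqrt{k/m}\big),\qquad\text{whereas}\qquad|\mathbb E\Delta_S(\hat Q)|+|\mathbb E\Delta_S(Q^*)|\le Ck/m.$$

This loss has all three properties that Haddouche and Guedj require for BW-SGD: convexity, smoothness and Lipschitzness. For $\eta=\eta_0$ and $m^{1/3}\ll d\ll m$, the expected gap of the variational optimum tends to zero while that of the algorithm tends to infinity.

*Proof.* Let $H$ be a smooth radial function that equals $\|h\|^2/6$ on $\{\|h\|\le3\sqrt d\}$, and whose radial second derivative then decreases to $0$ and vanishes beyond radius $4\sqrt d$. Then $0\preceq\nabla^2H\preceq I/3$, and $H$ is $2\sqrt d$-Lipschitz.

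Take $\ell=\ell^0+f_n+H$ with $B=ck$. The function $\ell^0+f_n$ satisfies (H) and is constant outside the ball of radius $3\sqrt d$. So $\ell$ is convex and has the stated regularity.

On that ball the potential is the one of Section 2. The new ideal chain therefore agrees with the same guarded run outside $\mathcal F$. Since $H$ does not contribute to the gap, (8) still holds, and Lemma 3 gives the lower bound. Proposition 7 with $K=C\sqrt k$ gives the rest. ∎

*Comparison with WPB bounds.* Take $\eta=\eta_0$, $C\log m\le d\le m$ and $M=C\sqrt d$, so that $W_1(\hat Q_N,P)=\mathcal O(\sqrt d)$ for either prior. Section 3.1 of Haddouche and Guedj (2023) contains two bounds for Gaussian posteriors and $K$-Lipschitz losses. We use them at confidence $1-1/m$.

For losses in $[0,1]$, the bound is
$$\tilde{\mathcal O}\Big(\sqrt{K(K+1)\tfrac dm\big(1+W_1(Q,P)\big)+\tfrac1m}\Big).$$
Theorem 2 with $B=1$ has $K=\mathcal O(d^{-1/2})$. The bound is then $\tilde{\mathcal O}(\sqrt{d/m})$, which (3) matches.

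For unbounded losses with $\sup_z|\ell(0,z)|\le D$, the explicit form of their bound is
$$\tilde{\mathcal O}\Big(\sqrt{K(D+K\sqrt d)\tfrac dm\big(1+W_1(Q,P)\big)+\tfrac1m(D+K\sqrt d)^2}\Big).$$
On the loss of Theorem 8 this is $\tilde{\mathcal O}(d^{3/2}/\sqrt m)$, which that theorem matches. In neither bound can the covering factor $d$ be replaced by a smaller power, even if the posterior is restricted to outputs of BW-SGD.

## 4. A matching upper bound

**Theorem 9.** *Let $\ell$ take values in $[0,1]$, be 1-Lipschitz and satisfy (H). For $\eta$ below a universal constant, and all $d,m,M,N$,*
$$\mathbb E\,\Delta_S(\hat Q_N)^2\le C\,\frac{1+\eta^2d}m.$$

A PAC-Bayes bound applied to $\hat Q_N$ itself would give $\eta d$ in place of $\eta^2d$. We gain a factor $\eta$ by first averaging over the randomness of the algorithm.

**Proof of Theorem 9.** Fix $S$, write $f=R_S$, and let $\bar Q$ be the law of $X_N$. We will show
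$$\operatorname{KL}(\bar Q,P)\le C(1+k).\tag{9}$$
This suffices. Indeed, Hoeffding's lemma gives $\mathbb E_Se^{m\Delta_S(h)^2}\le\sqrt2$ for each $h$. The Jensen and Donsker–Varadhan inequalities then give
$$m\,\mathbb E\Delta_S(\hat Q_N)^2\le m\,\mathbb E\Delta_S(X_N)^2\le C(1+k)+\log\sqrt2.$$

*Step 1: the Hessian noise is subgaussian.* Let $E_t=\nabla^2f(X_t)$. Write $\mathbb E_t$ for expectation given the past, and $\bar E_t=\mathbb E_tE_t$.

**Lemma 10.** *We have $\|\bar E_t\|_F\le C$. For symmetric $\Theta$ with $\|\Theta\|_{op}\le1/2$,*
$$\mathbb E_t\exp\operatorname{tr}\big(\Theta(E_t-\bar E_t)\big)\le\exp\big(C\|\Theta\|_F^2\big).$$

*Proof of Lemma 10.* We use the Gaussian change of variables of Ramer (1974). Let $\|\Theta\|_{op}\le1$, $A=\Sigma_t^{1/2}$ and $u(\xi)=A^{-1}\Theta\nabla f(b_t+A\xi)$. The Jacobian $A^{-1}\Theta E_tA$ of $u$ has norm below $1/2$. So $\xi\mapsto\xi+u(\xi)$ is a diffeomorphism, and
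$$\mathbb E_t\big[\det(I+\Theta E_t)\,e^{-\langle\xi,u\rangle-\|u\|^2/2}\big]=1.$$
The series for the logarithm gives $\log\det(I+\Theta E_t)\ge\operatorname{tr}(\Theta E_t)-\|\Theta\|_F^2$. Also $\|u\|\le2\|\Theta\|_F$. Hence
$$\mathbb E_t\exp\big(\operatorname{tr}(\Theta E_t)-\langle\xi,u\rangle\big)\le\exp\big(C\|\Theta\|_F^2\big).$$

Next, $|\langle\xi,u\rangle|\le\|\Theta A^{-1}\xi\|$, so $\langle\xi,u\rangle$ has subgaussian norm at most $C\|\Theta\|_F$. By Gaussian integration by parts its mean is $\operatorname{tr}(\Theta\bar E_t)$. This proves the first claim, and gives
$$\mathbb E_t\exp\big(\langle\xi,u\rangle-\operatorname{tr}(\Theta\bar E_t)\big)\le\exp\big(C\|\Theta\|_F^2\big).$$
Cauchy–Schwarz applied to the last two displays gives the second claim for $\Theta/2$. ∎

*Step 2: linearising the iterates.* Starting from zero, define
$$Y_{t+1}=\rho Y_t-2\eta(E_t-\bar E_t),\qquad\beta_{t+1}=\mathcal P_M\big((1-\eta)\beta_t-\eta\xi_t\big).$$
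For $\eta\le1/100$, the triangle inequality, orthogonality of the increments and Fact A.3 give respectively
$$\|Y_t\|_{op}^2\le0.45,\qquad\mathbb E\|Y_t\|_F^2\le C\eta d,\qquad\mathbb E\|Y_t^2\|_F^2\le Ck.$$

By (2) and Lemma 10, $(D-Y)_{t+1}-\rho(D-Y)_t$ is the sum of two terms. One is a martingale difference of Frobenius norm at most $C\eta\|D_t\|_F$. The other has Frobenius norm at most $C\eta(1+\sqrt k)$. Therefore
$$\mathbb E\|D_t-Y_t\|_F^2\le C(1+k)+C\eta\max_{s<t}\mathbb E\|D_s\|_F^2.$$
Inserting $\|D_s\|_F^2\le d$ gives $\mathbb E\|D_t\|_F^2\le C(1+\eta d)$. Inserting this improved bound, and using $D^2-Y^2=D(D-Y)+(D-Y)Y$, gives
$$\mathbb E\|D_t-Y_t\|_F^2+\mathbb E\|D_t^2\|_F^2\le C(1+k).\tag{10}$$

Let $e_t=\mathbb E\|b_t-\beta_t\|^2$. The projection is 1-Lipschitz, $\|\nabla f\|\le1$, and $\|x+\eta g\|^2\le\|x\|^2/(1-\eta)+\eta\|g\|^2$. Thus
$$e_{t+1}\le(1-\eta)e_t+2\eta^2\mathbb E\|D_t\|_F^2+\eta,\qquad\text{so}\qquad e_t\le C(1+k).\tag{11}$$

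*Step 3: exponential moments.* Write $Y=Y_N$ and $\beta=\beta_N$. For any vector $v$, any symmetric $A$ with $\|A\|_{op}\le1$, and $0\le\lambda\le c/\eta$, we claim
$$
\begin{aligned}
\log\mathbb Ee^{\langle v,\beta\rangle}&\le\eta\|v\|^2/2, & \log\mathbb Ee^{\lambda\|A\beta\|^2}&\le2\lambda\eta\|A\|_F^2,\\
\log\mathbb Ee^{\lambda\operatorname{tr}(AY)}&\le C\lambda^2\eta\|A\|_F^2, & \log\mathbb Ee^{\lambda\|YA\|_F^2}&\le2\lambda\eta\|A\|_F^2.
\end{aligned}\tag{12}
$$
The vector $\beta$ is an odd, $\sqrt\eta$-Lipschitz function of $(\xi_t)_t$, so Gaussian concentration gives the first bound. The second follows by writing $e^{\lambda\|A\beta\|^2}=\mathbb E_\zeta e^{\sqrt{2\lambda}\langle A\zeta,\beta\rangle}$ with $\zeta\sim P$. The third is Lemma 10 applied to each increment of $Y$.

For the fourth, expand $\|Y_{t+1}A\|_F^2$ and apply Lemma 10 to the cross term:
$$\mathbb E_te^{\lambda\|Y_{t+1}A\|_F^2}\le\exp\big(\lambda(\rho^2+C\lambda\eta^2)\|Y_tA\|_F^2+2\lambda\eta^2\|A\|_F^2\big).$$
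Since $\rho^2+C\lambda\eta^2\le1-\eta$, Jensen's inequality and induction conclude.

*Step 4: the divergence of the mixture.* Let $\xi,\xi'$ be fresh standard Gaussians, and set
$$Z=\sqrt2\,b_N+\big((I+2D_N)^{1/2}-I\big)\xi,\qquad Z_0=\sqrt2\,\beta+Y\xi.$$
Then $(\xi+\xi'+Z)/\sqrt2$ has law $\bar Q$. We have $\|(I+2D_N)^{1/2}-I-D_N\|_F\le C\|D_N^2\|_F$, so (10) and (11) give $\mathbb E\|Z-Z_0\|^2\le C(1+k)$.

Let $\nu$ and $\nu_0$ be the laws of $(\xi,\xi'+Z)$ and $(\xi,\xi'+Z_0)$, and let $\mathcal L=d\nu_0/dP^{\otimes2}$. Data processing and Donsker–Varadhan give
$$\operatorname{KL}(\bar Q,P)\le\operatorname{KL}(\nu,\nu_0)+\mathbb E_\nu\log\mathcal L\le2\operatorname{KL}(\nu,\nu_0)+\log\mathbb E_{\nu_0}\mathcal L.$$
By joint convexity, $2\operatorname{KL}(\nu,\nu_0)\le\mathbb E\|Z-Z_0\|^2$.

Let $(\beta',Y')$ be an independent copy of $(\beta,Y)$. The usual second-moment identity for Gaussian mixtures (Ingster and Suslina, 2003) gives
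$$\mathbb E_{\nu_0}\mathcal L=\mathbb E\exp\langle\sqrt2\beta+Y\xi,\ \sqrt2\beta'+Y'\xi\rangle.$$
Since $\|YY'\|_{op}\le0.45<1/2$, we may integrate out $\xi$ to get
$$\mathbb E_{\nu_0}\mathcal L\le\mathbb E\exp\big(2\langle\beta,\beta'\rangle+\operatorname{tr}(YY')+C\|YY'\|_F^2+C\|Y'\beta\|^2+C\|Y\beta'\|^2\big).$$
Separate the five terms by Hölder's inequality. In each factor, condition on one copy and apply (12) to the other. For small $\eta$, the factor is at most $\mathbb Ee^{C\eta\|\beta\|^2}$ or $\mathbb Ee^{C\eta\|Y\|_F^2}$. By (12) with $A=I$, both are at most $e^{Ck}$. This proves (9). ∎

## 5. Conclusion

In the setting studied here, BW-SGD generalises in the worst case like a learner with $\eta^2d$ bits of memory. Some decrease of the step size with the dimension is therefore necessary, as Haddouche and Guedj suggested, and the right scale is $d^{-1/2}$. Two questions remain.

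*Does higher smoothness restore stability?* Our losses have rapidly oscillating Hessians. We do not know the worst-case rate under a dimension-free bound on third derivatives.

*How soon can overfitting begin?* The program needs $\mathcal O(m^2\log(2m)/\eta)$ iterations because it treats one coordinate of the data at a time. We have not determined the worst-case gap for shorter runs.

## Appendix A. Additional background

**Fact A.1.** *For a nonempty closed set $\mathcal A\subset\mathbb R^d$ and $\varrho>0$, there is a $\mathcal C^\infty$ function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ near $\mathcal A$, vanishes at distance at least $\varrho$ from $\mathcal A$, and satisfies $\|\nabla\psi\|\le C/\varrho$ and $\|\nabla^2\psi\|_{op}\le C/\varrho^2$.*

By Lasry and Lions (1986), a bounded 1-Lipschitz function is uniformly within $\lambda$ of a 1-Lipschitz function with $(2/\lambda)$-Lipschitz gradient. Apply this to $\min(\operatorname{dist}(\cdot,\mathcal A),\varrho)$ with $\lambda=\varrho/10$. Mollify at scale $\varrho/100$, and compose with a smooth step from $1$ at $\varrho/4$ to $0$ at $3\varrho/4$.

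**Fact A.2.** *For odd $n$, the majority of $n$ i.i.d. signs of mean $x\ge0$ has mean at least $c\min(1,x\sqrt n)$.*

This mean is odd in $x$ and has derivative $n\binom{n-1}{(n-1)/2}2^{1-n}(1-x^2)^{(n-1)/2}$. The derivative is nonnegative, and at least $c\sqrt n$ for $x\le n^{-1/2}$.

**Fact A.3** (Ricard and Xu, 2016). *If $A,A'$ are bounded random symmetric matrices with $\mathbb E[A'\mid A]=0$, then*
$$\big(\mathbb E\operatorname{tr}(A+A')^4\big)^{1/2}\le\big(\mathbb E\operatorname{tr}A^4\big)^{1/2}+3\big(\mathbb E\operatorname{tr}A'^4\big)^{1/2}.$$

**Fact A.4** (Gaussian Hanson–Wright inequality). *If $\xi\sim\mathcal N(0,I_d)$, $\|A\|_{op}\le2$ and $0\le x\le d$, then $\mathbb P(|\xi^\top A\xi-\operatorname{tr}A|\ge x)\le2e^{-cx^2/d}$.*

## Appendix B. Additional proofs

### B.1 Proof of Lemma 1

Drop the index $t$, assume the spectral bounds for $\Sigma$, and let $A=\Sigma^{1/2}$. The new covariance is $(\Lambda A)(\Lambda A)^\top$, where
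$$\Lambda A=(1-\eta)A+\eta A^{-1}-\eta EA.$$
The map $x\mapsto(1-\eta)x+\eta/x$ increases on $[\sqrt{3/4},\sqrt{3/2}]$. Hence
$$\|\Lambda A\|_{op}\le\sqrt{3/2}\,\big(1-\eta+\tfrac23\eta+\tfrac13\eta\big)=\sqrt{3/2}.$$
For a unit vector $v$ and $x=\|Av\|$, we have $\|A^{-1}v\|\ge1/x$ and $\langle Av,A^{-1}v\rangle=1$. Hence
$$\|\Lambda Av\|\ge(1-\tfrac43\eta)x+\eta/x\ge\sqrt{3/4}.$$

With $F=(1-\eta)I-\eta E$, the new covariance equals $F\Sigma F+2\eta F+\eta^2\Sigma^{-1}$. Expanding gives (2). Also $\|F\|_{op}\le1-\frac23\eta$ and $\|\Sigma^{-1}-\Sigma'^{-1}\|_F\le\frac{16}9\|\Sigma-\Sigma'\|_F$. So the same expression gives
$$\|\Sigma_{t+1}-\Sigma_{t+1}'\|_F\le(1-\eta)\|\Sigma_t-\Sigma_t'\|_F+4\eta\|E_t-E_t'\|_F.$$
Induction concludes. ∎

### B.2 Proof of Lemma 3

Mollify $a$ to obtain smooth functions $a^n$ that converge to $a$ almost everywhere, obey the same bound, and are supported in $\{\|x\|\le3\sqrt d\}$. Put
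$$f_n(x,z)=-\omega_n^{-2}\sum_ja_j^n(x,z)\cos(\omega_nx_j).$$
If $\omega_n\to\infty$ fast enough, then $f_n$, $\nabla f_n$ and $\nabla^2f_n-\operatorname{diag}(a^n_j\cos(\omega_nx_j))$ tend to zero uniformly.

Write $\vartheta=(b,\Sigma)$, and let $\vartheta_n\to\vartheta$ within the spectral bounds of Lemma 1. Then $\mathcal N(\vartheta_n)\to\mathcal N(\vartheta)$ in total variation. For $X\sim\mathcal N(\vartheta)$, the Riemann–Lebesgue lemma applied to joint characteristic functions gives
$$\big(X,\ \bar a(X),\ \omega_nX\bmod2\pi\big)\Rightarrow\big(X,\ \bar a(X),\ U\big),$$
with $U$ uniform on the torus and independent of $X$. Moreover $\bar a^n(X)\to\bar a(X)$ almost surely.

The update (1) is continuous in the state, the gradient and the Hessian. Let $\Pi_n$ and $\Pi$ be the transition operators of the $n$-th chain and the ideal chain. It follows that $\Pi_n\varphi(\vartheta_n)\to\Pi\varphi(\vartheta)$ for every bounded continuous $\varphi$ and every sequence $\vartheta_n\to\vartheta$. By Skorokhod's representation and bounded convergence, weak convergence at time $t$ implies weak convergence at time $t+1$. ∎

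### B.3 Proof of Lemma 4

Below, $\mathcal O(\cdot)$ hides universal constants, and $\Phi$ ranges over $I$ and the matrices $\operatorname{diag}(\phi)$, $\phi\in\mathcal C$.

*Step 1: the covariance.* Let $I+\tilde D_t$ follow the covariance update with the same diagonal noise but without $G_t$. This matrix is diagonal. By Lemma 1 and (4),
$$|\operatorname{tr}\Phi(D_t-\tilde D_t)|\le4\varepsilon\sqrt{kd}=4\varepsilon\eta d.$$
By (2) and $\cos^2U=\frac12(1+\cos2U)$, the diagonal entries satisfy
$$\tilde D_{t+1,j}=\rho\tilde D_{t,j}+\eta\zeta_{t,j}+\tfrac12\eta^2a_{t,j}^2+\mathcal O\big(\eta^2|\tilde D_{t,j}|\big),\tag{13}$$
where
$$\zeta_{t,j}=-2\big(1+(1-\eta)\tilde D_{t,j}\big)a_{t,j}\cos U_{t,j}+\tfrac12\eta a_{t,j}^2\cos2U_{t,j}.$$
Given the past and $\xi_t$, the $\zeta_{t,j}$ are independent, centred and bounded by $1$. So for every sign vector $\phi$, the sum $\eta\sum_{s<t}\rho^{t-1-s}\langle\phi,\zeta_s\rangle$ is subgaussian with variance proxy $\eta d$.

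We use this twice. First, a union bound over all $2^d$ sign vectors and (13) give
$$\sum_j|\tilde D_{t,j}|\le C\sqrt\eta\,d\le C\varepsilon d\quad\text{for all }t\le T,$$
except with probability $2Te^{-d}$. Second, for each $\phi\in\mathcal C$ and each $t$, the subgaussian sum is at most $\varepsilon\eta d$ in absolute value, except with probability $2e^{-\varepsilon^2\eta d/2}$. Unrolling (13), with $\sum_i\rho^i\le1/\eta$, we obtain
$$\sum_j\phi_j(D_t)_{jj}=\frac{\eta^2}2\sum_{s<t}\rho^{t-1-s}\sum_j\phi_ja_{s,j}^2+\mathcal O(\varepsilon\eta d),\qquad|\operatorname{tr}\Phi D_t|\le C\varepsilon d.\tag{14}$$

*Step 2: the mean.* Let $n_t=\Sigma_t^{1/2}\xi_t$ and $\alpha_t=b_t^\top\Phi n_t\,\mathbf 1\{\|b_t\|\le\sqrt d/2\}$. Given the past, $\alpha_t$ is a centred Gaussian of variance at most $d$. By subgaussian tail bounds and Fact A.4, each of
$$|\alpha_t|,\qquad\Big|\eta\sum_{s=r}^{t-1}\rho^{t-1-s}\alpha_s\Big|,\qquad|n_t^\top\Phi n_t-\operatorname{tr}\Phi\Sigma_t|\tag{15}$$
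is at most $\varepsilon\eta d$, except with probability $2e^{-c\varepsilon^2k}$. We work on the event that (14) and these bounds hold for all $\Phi$ and all $r\le t\le T$. It has the probability stated in the lemma, and on it $\|n_t\|^2\le2d$.

We prove by induction that
$$|b_t^\top\Phi b_t|\le\eta|\operatorname{tr}\Phi|+C\varepsilon\eta d.\tag{16}$$
With $\Phi=I$ and $\varepsilon$ small, this implies $\|b_t\|\le\sqrt d/2$. That consequence is all we use at earlier times.

The projection multiplies its argument by a scalar in $[0,1]$. So for some $\kappa_s\in[0,1]$,
$$b_{s+1}^\top\Phi b_{s+1}=\kappa_s\big(\rho\,b_s^\top\Phi b_s+\iota_s\big),$$
where
$$\iota_s=-2\eta(1-\eta)\,b_s^\top\Phi(n_s+g_s)+\eta^2(n_s+g_s)^\top\Phi(n_s+g_s).$$
The weights $\kappa_s\kappa_{s+1}\cdots\kappa_{t-1}$ lie in $[0,1]$ and are nondecreasing in $s$. Summation by parts therefore gives
$$|b_t^\top\Phi b_t|\le\max_{r<t}\Big|\sum_{s=r}^{t-1}\rho^{t-1-s}\iota_s\Big|.$$
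For $s<t$, the induction hypothesis together with (4), (14) and (15) gives
$$\iota_s=-2\eta(1-\eta)\alpha_s+\eta^2\operatorname{tr}\Phi+\mathcal O(\varepsilon\eta^2d).$$
Summing and using (15) proves (16).

*Step 3: the draw.* We have $\|X_t\|\le\sqrt d/2+\sqrt{2d}\le2\sqrt d$. For $\Phi=\operatorname{diag}(\phi)$ we have $|\operatorname{tr}\Phi|\le\varepsilon d$, so (15) and (16) give
$$X_t^\top\Phi X_t-\operatorname{tr}\Phi=b_t^\top\Phi b_t+2\alpha_t+n_t^\top\Phi n_t-\operatorname{tr}\Phi=\operatorname{tr}\Phi D_t+\mathcal O(\varepsilon\eta d).$$
Together with (14), this is (5). ∎
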